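# A SHARP THRESHOLD FOR REGULARITY AND NONDEGENERACY IN INVERSE QUADRATIC EIGENVALUE PROBLEMS WITH PARTIAL EIGENSTRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares inverse quadratic eigenvalue problem asks for the symmetric quadratic pencil of order $n$, with positive semidefinite mass and stiffness, that has $k\le n$ prescribed eigenpairs and lies nearest to an analytical model. We ask when this pencil is regular, and when it satisfies the constraint nondegeneracy assumed in the quadratic convergence theorem of Bai, Chu, and Sun. We assume that the prescribed eigenvectors are independent and that the eigenvalues are distinct and off the imaginary axis. Among analytical models with positive definite mass and stiffness, the nearest pencil is regular for almost all models if and only if $k<(n+\sqrt n)/2$. It is nondegenerate for almost all of them if and only if $k\le(n+\sqrt n)/2$. For Gaussian analytical matrices, both properties hold with probability tending to one if $k\le n/3$. Both fail with probability tending to one if $k/n$ is close enough to one, provided that the weights are equal, the real eigenvector matrix has orthonormal columns, and the eigenvalues are nonreal and lie in a fixed annulus.

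**Key words.** inverse quadratic eigenvalue problem, model updating, singular pencil, constraint nondegeneracy, semidefinite least squares

**AMS subject classifications.** 15A22, 65F18, 90C22, 90C31, 60B20

## 1. Introduction

We adopt the following conventions.

- $\mathcal S^n$ is the space of real symmetric matrices of order $n$, and $\mathcal S^n_+$ is its positive semidefinite cone. We put $\Omega_0:=(\mathcal S^n)^3$, with the trace inner product, and $\Omega:=\mathcal S^n_+\times\mathcal S^n\times\mathcal S^n_+$.
- $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$ are the Frobenius, spectral, and nuclear norms, and $\operatorname{sym}(H):=(H+H^T)/2$.
- A triple $u=(M,C,K)$ is identified with the pencil $Q(\lambda):=\lambda^2M+\lambda C+K$. It is *singular* if $\det Q(\lambda)\equiv0$, and *regular* otherwise.
- "Almost every" means "outside a semialgebraic set of positive codimension."

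The measured eigendata are given in real form by a pair $(\Lambda,X)$, on which we impose the following throughout.

*Assumption* 1.1. The matrix $X\in\mathbb R^{n\times k}$ has rank $k\ge1$. The matrix $\Lambda\in\mathbb R^{k\times k}$ is block diagonal, with blocks of order one and blocks $\left[\begin{smallmatrix}\alpha_j&\beta_j\\-\beta_j&\alpha_j\end{smallmatrix}\right]$, $\beta_j\ne0$. Its $k$ eigenvalues are distinct, and none lies on the imaginary axis.

Let
$$\mathcal L:=\{(M,C,K)\in\Omega_0: MX\Lambda^2+CX\Lambda+KX=0\},\qquad \mathcal F:=\mathcal L\cap\Omega .$$
Given weights $c_1,c_2>0$ and an analytical model $a=(M_a,C_a,K_a)\in\Omega_0$, the inverse quadratic eigenvalue problem (IQEP) of Bai, Chu, and Sun [2] is
$$\min\Big\{\tfrac{c_1}2\|M-M_a\|^2+\tfrac{c_2}2\|C-C_a\|^2+\tfrac12\|K-K_a\|^2:\ (M,C,K)\in\mathcal F\Big\}.\tag{1.1}$$
We denote its unique solution by $\Pi(a)$. It is shown in [2, Theorem 4.4] that a generalized Newton method for the dual of (1.1) converges quadratically if $u=\Pi(a)$ is *constraint nondegenerate*, that is, if
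$$\mathcal L+\operatorname{lin}\mathcal T_\Omega(u)=\Omega_0.\tag{1.2}$$
Here $\operatorname{lin}\mathcal T_\Omega(u)$ is the lineality space of the tangent cone. Condition (1.2) is verified in [2] when the solution has $M\succ0$ or $K\succ0$, and when $\Lambda$ is a multiple of the identity. The experiments there go up to $k=n/3$, and the authors suggest that (1.2) becomes more likely as $k/n$ decreases.

There is also a more basic issue. Problem (1.1) relaxes $M\succ0$ to $M\succeq0$, so its solution may be a singular pencil. In that case $Q(\lambda)$ has a null vector for every $\lambda$, and the updated model does not determine the motion of the structure. We therefore ask: *how many modes can be imposed before the nearest pencil can become singular or degenerate under perturbation-stable conditions?* The answer depends only on $n$.

**THEOREM 1.2.** *Let Assumption 1.1 hold, let $c_1,c_2>0$, and let $\mathcal P:=\{a\in\Omega_0:M_a\succ0,\ K_a\succ0\}$.*

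(i) *If $2k<n+\sqrt n$, then $\Pi(a)$ is regular and nondegenerate for almost every $a\in\mathcal P$.*

(ii) *If $2k=n+\sqrt n$, then $\Pi(a)$ is nondegenerate for almost every $a\in\mathcal P$, but it is singular on a nonempty open subset of $\mathcal P$.*

(iii) *If $2k>n+\sqrt n$, then on a nonempty open subset of $\mathcal P$ the solution $\Pi(a)$ is singular and degenerate, and the dual solution set has dimension $((2k-n)^2-n)/2$.*

Thus the dual Newton method converges quadratically for almost every $a\in\mathcal P$ whenever $2k\le n+\sqrt n$, even if the updated mass and stiffness are both singular. The failure in (ii) and (iii) cannot be removed by a small perturbation of the analytical model. It can also occur with $C_a\succ0$; Appendix A shows this for nonreal eigenvalues, $k\le2(n-1)/3$, and small $c_2$.

Our second theorem shows that each behavior is typical in a range of $k/n$.

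**THEOREM 1.3.** *Let Assumption 1.1 hold, and let $a$ be a standard Gaussian vector in $\Omega_0$. The following statements hold with probability tending to one as $n\to\infty$.*

(i) *If $k\le n/3$, then $\Pi(a)$ is regular and nondegenerate.*

(ii) *For each $\rho\ge1$ there is $\varepsilon>0$ with the following property. Suppose that $(1-\varepsilon)n\le k\le n$, $c_1=c_2=1$, and $X^TX=I$, and that all eigenvalues of $\Lambda$ are nonreal with moduli in $[1/\rho,\rho]$. Then $\Pi(a)$ is degenerate, and its pencil satisfies $\operatorname{rank}Q(\lambda)\le(1-\varepsilon)n$ for every $\lambda$.*

The feasible set of the IQEP was studied by Chu, Kuo, and Lin [7] and by Kuo, Lin, and Xu [13]. For $k>n$ the constraints alone can force every solution to be singular [5]. For $k\le n$ almost every feasible pencil is regular, so the singularity found here is produced by the minimization.

Nondegeneracy is generic in conic programming when the constraint data are perturbed [1, 14]. Those results do not apply to the fixed subspace $\mathcal L$. Generic objectives over a fixed semialgebraic set were studied in [4], and we use the same kind of dimension count. Degenerate projection problems are examined in [8, 12], and [11] develops a Newton method that does not need regular generalized Jacobians. To our knowledge, the criteria of [2] quoted above are the only published ones for the IQEP.

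The work closest to our method is that of Casabella and Sammartano [6] on the variety of orthogonal frames. A feasible pencil turns out to define such a frame in an indefinite space. Estimate (3.3) below is a real version of their dimension formula for strata, and the inequality $\binom{k-p}2\le p$ behind Theorem 1.2 also arises in their complete intersection criterion. Our task is to decide which strata the minimization selects and what they mean for the pencil. The last step in the proof of Theorem 1.3(ii) uses a least-squares certificate in the spirit of ellipsoid fitting [15].

Section 2 eliminates the damping matrix and records the optimality conditions. Section 3 describes the solution for generic data. Theorems 1.2 and 1.3 are proved in sections 4 and 5, and section 6 concludes.

## 2. Preliminaries

Let the columns of $X_\perp$ be an orthonormal basis of $\ker X^T$. For $M,K\in\mathcal S^n$ define
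$$A:=\Lambda^TX^TMX\Lambda,\qquad B:=X^TKX,\qquad D:=B-A,$$
and let $\mathcal D:=\{D\in\mathcal S^k:D\Lambda=\Lambda^TD\}$.

Since the eigenvalues are distinct, $\mathcal D$ consists of the symmetric block diagonal matrices, conformal with $\Lambda$, whose blocks of order two have trace zero. Hence $\dim\mathcal D=k$, and each block of an element of $\mathcal D$ is either zero or nonsingular.

The space $\mathcal L^\perp$ consists of the triples
$$\mathcal A^*Y:=\big(\operatorname{sym}(Y(X\Lambda^2)^T),\ \operatorname{sym}(Y(X\Lambda)^T),\ \operatorname{sym}(YX^T)\big),\qquad Y\in\mathbb R^{n\times k}.$$
Part (i) of the next lemma is essentially the orthogonality relation of [9]; see also [7, 13].

**LEMMA 2.1.** (i) *A pair $(M,K)$ extends to a triple in $\mathcal L$ if and only if $D\in\mathcal D$. The extension is determined by $X_\perp^TCX_\perp$, which is arbitrary. Consequently $\dim\mathcal L^\perp=nk$.*

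(ii) *The elements of $\mathcal L^\perp$ with zero middle component are*
$$\Delta(W):=(-X\Lambda W\Lambda^TX^T,\ 0,\ XWX^T),\qquad W\in\mathcal D^\perp\subseteq\mathcal S^k.$$

*Proof.* The constraint reads $CX=-MX\Lambda-KX\Lambda^{-1}$. It has a symmetric solution $C$ exactly when $X^T(MX\Lambda+KX\Lambda^{-1})$ is symmetric. Multiplying by $\Lambda^T$ on the left and by $\Lambda$ on the right turns this condition into $D\Lambda=\Lambda^TD$.

The map $(M,K)\mapsto D$ is onto $\mathcal S^k$, so
$$\dim\mathcal L^\perp=\tbinom k2+\tbinom{n+1}2-\tbinom{n-k+1}2=nk.$$
Taking the adjoint of this map gives (ii). ∎

Let $\Theta(M,C,K):=(c_1M,c_2C,K)$. For $u=(M,C,K)\in\mathcal F$, let
$$\mathcal Z(u):=\{(Z_1,0,Z_2):Z_1,Z_2\in\mathcal S^n_+,\ MZ_1=KZ_2=0\}.$$
The span of $\mathcal Z(u)$ is the orthogonal complement of $\operatorname{lin}\mathcal T_\Omega(u)$. Problem (1.1) is strictly feasible because $\Lambda$ is nonsingular [2, Theorem 1.1]. Hence $u=\Pi(a)$ if and only if
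$$\Theta(u-a)=\mathcal A^*Y+(Z_1,0,Z_2)\quad\text{for some }Y\text{ and some }(Z_1,0,Z_2)\in\mathcal Z(u).\tag{2.1}$$
Up to an invertible linear change of variables, the matrices $Y$ in (2.1) are the solutions of the dual problem in [2].

We use three standard facts about semialgebraic sets [3]. If every fiber of a semialgebraic surjection $\Sigma\to\Sigma'$ has dimension at most (at least) $m$, then $\dim\Sigma$ is at most (at least) $\dim\Sigma'+m$. Taking closures preserves dimension. A set has full dimension exactly when it has interior points.

## 3. Generic solutions

With $u\in\mathcal F$ we associate
$$\mathcal N:=\ker A\cap\ker B,\qquad \mathcal W:=\{W\in\mathcal D^\perp:\operatorname{range}W\subseteq\mathcal N\},$$
and the integers
$$t:=\dim\mathcal N,\qquad w:=\dim\mathcal W,\qquad r_1:=\operatorname{rank}M,\qquad r_2:=\operatorname{rank}K.$$
Let $s_+$ and $s_-$ count the positive and negative eigenvalues of $D$, and put $s:=s_++s_-$. Since $\mathcal N\subseteq\ker D$, the integer $q:=k-s-t$ is nonnegative.

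**PROPOSITION 3.1.** *A point $u\in\mathcal F$ is nondegenerate if and only if $w=0$. Moreover, $\operatorname{rank}Q(\lambda)\le n-t$ for every $\lambda$. In particular, every regular pencil in $\mathcal F$ is nondegenerate.*

*Proof.* As $M,K\succeq0$, we have $\ker A=\ker(MX\Lambda)$ and $\ker B=\ker(KX)$. Lemma 2.1(ii) therefore gives
$$\mathcal L^\perp\cap\operatorname{span}\mathcal Z(u)=\Delta(\mathcal W).$$
Taking orthogonal complements in (1.2) proves the first assertion.

Next, the constraint gives
$$Q(\lambda)X=MX(\lambda^2I-\Lambda^2)+CX(\lambda I-\Lambda)=(\lambda MX\Lambda-KX)\Lambda^{-1}(\lambda I-\Lambda).\tag{3.1}$$
If $\lambda$ is not an eigenvalue of $\Lambda$, then $Q(\lambda)$ annihilates the $t$-dimensional space $X(\lambda I-\Lambda)^{-1}\Lambda\mathcal N$. The rank bound extends to all $\lambda$ by continuity. Finally, $t=0$ implies $w=0$. ∎

The proposition uses only that $X$ has full column rank and that $\Lambda$ is nonsingular. It contains [2, Proposition 4.3], since a pencil with $M\succ0$ or $K\succ0$ is regular. We now determine which singular pencils can be optimal for generic data.

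**THEOREM 3.2.** *For almost every $a\in\Omega_0$, the dual solution set has dimension $w$, and $u=\Pi(a)$ satisfies one of the following.*

(a) *The matrix $D$ is nonsingular and the pencil is regular.*

(b) *The pencil is singular, $t\ge1$, and*
$$r_1=s_-+q,\qquad r_2=s_++q,\qquad w=\binom t2-q\ge0.$$

*Proof.* Let $\mathcal I\subseteq\{1,\dots,k\}$ collect the indices in the zero blocks of $D$, so that $|\mathcal I|=q+t$. Partition $\mathcal F$ into finitely many semialgebraic sets $\Sigma$ on which $r_1,r_2,s_\pm,t,w$, and $\mathcal I$ are constant, and fix one of them.

*Step 1: Orthogonal frames.* Write $M=F_1^TF_1$ and $K=F_2^TF_2$, where $F_i\in\mathbb R^{r_i\times n}$ has full row rank. Put $d:=r_1+r_2$ and
$$V:=\begin{bmatrix}F_1X\Lambda\\F_2X\end{bmatrix}\in\mathbb R^{d\times k},\qquad J:=\operatorname{diag}(-I_{r_1},I_{r_2}).$$
Then $V^TJV=D$ and $\ker V=\mathcal N$.

The columns of $V$ outside $\mathcal I$ span a $J$-nondegenerate subspace with $s_+$ positive and $s_-$ negative squares. The columns in $\mathcal I$ span a $q$-dimensional totally isotropic subspace of its $J$-orthogonal complement. Hence
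$$r_1-s_--q\ge0,\qquad r_2-s_+-q\ge0.\tag{3.2}$$
Let $e:=d-s-2q$ be the sum of these two numbers.

Let $\mathcal V$ be the set of all $d\times k$ matrices $V$ of rank $s+q$ for which $V^TJV\in\mathcal D$ has the given $\mathcal I$ and $s_\pm$. Choose $s+q$ independent columns of such a $V$, including all those outside $\mathcal I$. Their $J$-Gram matrix lies in a fixed $s$-dimensional subspace of $\mathcal S^{s+q}$, and the Gram map is a submersion at matrices of full column rank. Each of the other $t$ columns is a combination of the $q$ chosen columns in $\mathcal I$. Thus
$$\dim\mathcal V\le(s+q)d-\binom{s+q+1}2+s+qt=dk-\binom k2+\binom t2-q-te.\tag{3.3}$$

*Step 2: Counting the data.* The triple $u$ is determined by $V$, $F_1X_\perp$, $F_2X_\perp$, and $X_\perp^TCX_\perp$. Each $F_i$ is unique up to an orthogonal factor. Therefore
$$\dim\Sigma\le\dim\mathcal V+d(n-k)+\binom{n-k+1}2-\binom{r_1}2-\binom{r_2}2.\tag{3.4}$$
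By (2.1), $\Pi^{-1}(u)=u-\Theta^{-1}(\mathcal L^\perp+\mathcal Z(u))$. This is a convex set of dimension
$$\nu:=nk+\binom{n-r_1+1}2+\binom{n-r_2+1}2-w.\tag{3.5}$$
Add (3.4) and (3.5), use (3.3), and apply the identity $\binom{n-r+1}2=\binom{n+1}2-rn+\binom r2$ for $r=r_1,r_2,k$. We obtain
$$\dim\Pi^{-1}(\Sigma)\le\dim\Sigma+\nu\le\dim\Omega_0-te-\Big(w-\binom t2+q\Big).\tag{3.6}$$

The symmetric matrices with range in $\mathcal N$ form a space of dimension $\binom{t+1}2$, and they are supported on $\mathcal I\times\mathcal I$. Orthogonality to $\mathcal D$ imposes at most $|\mathcal I|=q+t$ conditions on them. Hence $w\ge\binom t2-q$, and both subtracted terms in (3.6) are nonnegative.

So $\Pi^{-1}(\Sigma)$ has positive codimension unless $te=0$ and $w=\binom t2-q$. If $t\ge1$, these equalities give (b), by (3.2) and Proposition 3.1. If $t=0$, they give $q=0$, so $D$ is nonsingular.

*Step 3: Regularity when $D$ is nonsingular.* By (3.1),
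$$X^TQ(\lambda)X=\Lambda^{-T}(\lambda A-\Lambda^TB)\Lambda^{-1}(\lambda I-\Lambda).$$
Put $f_V(\lambda):=\det(\lambda A-\Lambda^TB)$, where $A$ and $B$ are the Gram matrices of the two blocks of $V$. We claim that the matrices $V$ with $f_V\equiv0$ form a subset of $\mathcal V$ of smaller dimension.

Fix $D$. By Witt's theorem, the solutions of $V^TJV=D$ form one orbit of the $J$-orthogonal group. By (3.2), this orbit contains a point $V_0$ at which $B$ and $A$ are the positive and negative parts of $D$. At $V_0$ the matrix $\lambda A-\Lambda^TB$ is block diagonal, and its blocks of order one are nonzero polynomials. A block of order two has the form
$$\delta(\lambda yy^T-\Lambda_j^Txx^T),$$
where $\delta>0$, the vectors $x,y$ are orthonormal, and $\Lambda_j$ is the corresponding block of $\Lambda$. Its determinant is $-\delta^2\alpha_j\lambda\not\equiv0$. So $f_{V_0}\not\equiv0$.

Every component of the $J$-orthogonal group meets $O(r_1)\times O(r_2)$, and this subgroup leaves $f_V$ unchanged. Hence every component of the orbit contains a point with $f_V\not\equiv0$. The claim follows by analyticity.

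If $f_V\not\equiv0$, choose a real $\lambda_0\ne0$ at which $X^TQ(\lambda_0)X$ is nonsingular. Then $\det Q(\lambda_0)$ is a nonzero polynomial in the free block $X_\perp^TCX_\perp$. Consequently the singular pencils in $\Sigma$ satisfy the bound on $\dim\Sigma$ used in (3.6) with strict inequality. Their preimage under $\Pi$ therefore has positive codimension.

*Step 4: The dual solution set.* By (3.6), the union of the relative boundaries of the fibers $\Pi^{-1}(u)$, $u\in\Sigma$, has positive codimension. For all other $a$, (2.1) holds with $(Z_1,0,Z_2)$ in the relative interior of $\mathcal Z(u)$. The admissible triples $(Z_1,0,Z_2)$ then form a convex set of dimension $\dim(\mathcal L^\perp\cap\operatorname{span}\mathcal Z(u))=w$. Since $\mathcal A^*$ is injective, so do the matrices $Y$. ∎

## 4. The threshold

Let $p_1$ and $p_2$ be the numbers of positive eigenvalues of $X_\perp^TM_aX_\perp$ and $X_\perp^TK_aX_\perp$. Put $p^+:=\max\{p_1,p_2\}$ and $p^-:=\min\{p_1,p_2\}$. These numbers are available before (1.1) is solved.

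**THEOREM 4.1.** *For almost every $a\in\Omega_0$, if $\Pi(a)$ is singular, then*
$$k>p^+\qquad\text{and}\qquad 0\le w\le\binom{k-p^+}2-p^-.$$

*Proof.* Every component of $\mathcal A^*Y$ vanishes when compressed by $X_\perp$. So (2.1) gives $X_\perp^T(M-M_a)X_\perp\succeq0$, and likewise for $K$. Hence $r_i\ge p_i$.

In case (b) of Theorem 3.2 we have $t=k-r_1-r_2+q$ and $q\le\min\{r_1,r_2\}$. It follows that $k-p^+\ge t+j$, where $j:=\max\{p^--q,0\}$. Since $t\ge1$,
$$\binom{k-p^+}2\ge\binom t2+j=w+q+j\ge w+p^-.\qquad∎$$

We next show that this bound is attained. Let $p$ satisfy
$$0\le p\le n-k,\qquad p<k,\qquad\binom{k-p}2\ge p,\tag{4.1}$$
and put $t:=k-p$. The last inequality says that $\binom{t+1}2\ge k$.

Call $U\in\mathbb R^{p\times k}$ *general* if it has rank $p$ and no nonzero element of $\mathcal D$ vanishes on $\ker U$ as a quadratic form. General matrices form a dense open set. To see this, consider the injectivity of $D\mapsto N^TDN$ on $\mathcal D$, for $N\in\mathbb R^{k\times t}$. It is expressed by the nonvanishing of a polynomial in $N$, so it suffices to achieve it for one complex $N$. Over $\mathbb C$, an eigenbasis of $\Lambda$ turns $\mathcal D$ into the diagonal matrices. We may then take as rows of $N$ any $k$ of the $\binom{t+1}2$ vectors $e_i$ and $e_i+e_j$, $i<j$.

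Take a general $U$, matrices $H_1,H_2\in\mathbb R^{p\times(n-k)}$ of rank $p$, and $H\in\mathcal S^{n-k}$. Define $u=(F_1^TF_1,C,F_2^TF_2)$ by
$$F_1X\Lambda=F_2X=U,\qquad F_iX_\perp=H_i,\qquad X_\perp^TCX_\perp=H.\tag{4.2}$$
Here $D=0$, so Lemma 2.1 determines a unique $C$ with $u\in\mathcal F$. Let $\Sigma_p$ be the set of these triples. On $\Sigma_p$ we have $r_1=r_2=p$ and $\mathcal N=\ker U$, so the pencil is singular. Also
$$w=\binom{t+1}2-k=\binom{k-p}2-p.$$

**PROPOSITION 4.2.** *Assume (4.1). If an open semialgebraic set $\mathcal O\subseteq\Omega_0$ meets $u+\Theta^{-1}\mathcal L^\perp$ for some $u\in\Sigma_p$, then $\mathcal O\cap\Pi^{-1}(\Sigma_p)$ has interior points.*

*Proof.* Let $u+\Theta^{-1}\Delta\in\mathcal O$ with $\Delta\in\mathcal L^\perp$. Then $u'+\Theta^{-1}\Delta\in\mathcal O\cap\Pi^{-1}(u')$ for all $u'$ obtained from a small ball of parameters in (4.2).

Two parameter sets give the same triple exactly when $U,H_1,H_2$ differ by a common left factor in $O(p)$. Hence these triples $u'$ form a set of dimension
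$$pk+2p(n-k)+\binom{n-k+1}2-\binom p2 .$$
Each fiber $\Pi^{-1}(u')$ is convex and meets the open set $\mathcal O$. So $\mathcal O\cap\Pi^{-1}(u')$ has the dimension (3.5), namely
$$nk+2\binom{n-p+1}2-\binom{k-p+1}2+k.$$
The two dimensions add up to $3\binom{n+1}2=\dim\Omega_0$. ∎

Take $\mathcal O=\{a:p_1,p_2\ge p\}$, which contains $\Sigma_p$. Since $p_i\le r_i$, we find that under (4.1) the bound of Theorem 4.1 is attained on an open set of data with $p_1=p_2=p$.

*Proof of Theorem* 1.2. On $\mathcal P$ we have $p_1=p_2=n-k=:p$, and
$$\binom{k-p}2-p=\frac{(2k-n)^2-n}2 .$$
By Theorem 4.1, for almost every $a\in\mathcal P$ a singular solution requires $2k-n\ge\sqrt n$, and $w>0$ requires $2k-n>\sqrt n$. With Proposition 3.1, this proves (i) and the first half of (ii).

Now let $2k-n\ge\sqrt n$, so that (4.1) holds, and take $u\in\Sigma_p$. Then $X_\perp^TMX_\perp\succ0$ and $X_\perp^TKX_\perp\succ0$. Let $E$ be the diagonal matrix carrying the signs of the real parts of the eigenvalues of $\Lambda$, and put $Y:=XE\Lambda^{-T}$. The first and third components of $\mathcal A^*Y$ are
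$$X\operatorname{sym}(E\Lambda^T)X^T\qquad\text{and}\qquad X\operatorname{sym}(E\Lambda^{-T})X^T.$$
Both middle factors are positive definite by Assumption 1.1. Hence $u+\Theta^{-1}\mathcal A^*Y\in\mathcal P$.

Proposition 4.2 gives a nonempty open subset of $\mathcal P$ that $\Pi$ maps into $\Sigma_p$. Removing from it the closure of the exceptional set of Theorem 3.2 completes the proof. ∎

## 5. Random analytical matrices

In this section, "with high probability" means with probability tending to one as $n\to\infty$. Put $h:=n-k$.

*Proof of Theorem* 1.3(i). The matrices $X_\perp^TM_aX_\perp$ and $X_\perp^TK_aX_\perp$ are Wigner matrices of order $h\ge2n/3$. By eigenvalue rigidity [10], a Wigner matrix of order $h$ whose entries have a fixed centered subexponential law has $h/2+o(\sqrt h)$ positive eigenvalues with high probability. Since $h/2\ge k$, we get $k-p^+\le o(\sqrt n)$ and $p^-\ge n/4$.

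The data have a density, so Theorem 4.1 applies almost surely and excludes a singular solution. Nondegeneracy follows from Proposition 3.1. ∎

*Remark* 5.1. Adding positive semidefinite matrices to $M_a$ and $K_a$ cannot decrease $p_1$ or $p_2$. The same proof therefore covers the random models of [2, Examples 5.1 and 5.2], with uniform noise, throughout the tested range $k\le n/3$. In contrast, [2, Proposition 4.3] is inapplicable whenever both compressed analytical matrices are indefinite. Indeed, $M\succ0$ forces $Z_1=0$ in (2.1), and so $X_\perp^TM_aX_\perp\succ0$; the same holds for $K$.

For part (ii) we use Gaussian concentration in the following form.

**LEMMA 5.2.** *Let $\mathcal E$ be an event of probability at least $1/2$ for a standard Gaussian vector. Let $\Phi:\mathcal E\to\mathbb R^{l\times m}$ be $\kappa$-Lipschitz in the Frobenius norm. Then, on $\mathcal E$ and outside a set of probability $n^{-10}$,*
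$$\big\|\Phi-\mathbb E[\Phi\mid\mathcal E]\big\|_2\le\kappa_0\,\kappa\sqrt{l+m+\log n},$$
*where $\kappa_0$ is an absolute constant.*

*Proof.* For unit vectors $x,y$, extend $x^T\Phi y$ to a $\kappa$-Lipschitz function $f$ on the whole space. Since $\operatorname{Var}f\le\kappa^2$, we have $|\mathbb E[f\mid\mathcal E]-\mathbb Ef|\le2\kappa$. Now apply the Gaussian concentration inequality and a union bound over $1/4$-nets of the two unit spheres, which have at most $9^{l+m}$ pairs of points [16]. ∎

*Proof of Theorem* 1.3(ii). We may assume that $X=[I_k\ \ 0]^T$ and $k\ge n/2$. Subscripts $11,12,21,22$ refer to the splitting $n=k+h$, and $(jl)$ refers to the $2\times2$ blocks conformal with $\Lambda$. Let $P_j$ be the projector onto the $j$th coordinate plane. Constants in $\lesssim$, $\gtrsim$, and $O(\cdot)$ depend only on $\rho$. Statements about the second block are void if $h=0$.

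Congruence by $\operatorname{diag}(R_1,\dots,R_{k/2},O)$, with $R_j\in SO(2)$ and $O\in O(h)$, preserves both $\mathcal F$ and the law of $a$. The matrices $u=\Pi(a)$, $G_i$, $G$, $S_i$, and $S$ below are equivariant under this group. Their means, also conditional on an invariant event, are therefore block diagonal with scalar blocks.

*Step 1: The multipliers.* By (2.1), $(C-C_a)_{22}=0$. Hence the middle component of $\mathcal A^*Y_0$ is $C-C_a$ for
$$Y_0:=\begin{bmatrix}(C-C_a)_{11}\\2(C-C_a)_{21}\end{bmatrix}\Lambda^{-T}.$$
Write $u-a-\mathcal A^*Y_0=(G_1,0,G_2)$. By Lemma 2.1(ii), there is $W\in\mathcal D^\perp$ such that
$$Z_1=G_1-X\Lambda W\Lambda^TX^T,\qquad Z_2=G_2+XWX^T.\tag{5.1}$$
The matrix $W$ cancels in
$$G:=\Lambda^{-1}(G_1)_{11}\Lambda^{-T}+(G_2)_{11}=\Lambda^{-1}(Z_1)_{11}\Lambda^{-T}+(Z_2)_{11}\succeq0.$$
Explicitly, $G=\ell(u-a)$, where
$$\ell(M,C,K):=\Lambda^{-1}M_{11}\Lambda^{-T}+K_{11}-2\operatorname{sym}(\Lambda^{-1}C_{11}).$$
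Since $\Pi$ is nonexpansive, $u$, $G_1$, $G_2$, and $G$ are $O(1)$-Lipschitz functions of $a$.

*Step 2: The means are of order $\sqrt n$.* Write
$$\mathbb EM_{(jj)}=m_jI,\qquad \mathbb EM_{22}=\mu_1I,\qquad \mathbb EK_{22}=\mu_2I.$$
Then $\mathbb E(G_i)_{22}=\mu_iI$. Since $\mathbb Eu\in\mathcal L$ and $\lambda_j=\alpha_j+\mathrm i\beta_j$ is nonreal, we have $\mathbb EK_{(jj)}=|\lambda_j|^2m_jI$ and $\mathbb EC_{(jj)}=-2\alpha_jm_jI$. Thus
$$\mathbb EG_{(jj)}=|\lambda_j|^{-2}(1+4\alpha_j^2+|\lambda_j|^4)\,m_jI.$$

Let $P$ be some $P_j$, or $e_ie_i^T$ with $i>k$. Congruence by $I+\tau P$ preserves $\mathcal F$. Differentiating the objective at $\tau=0$ gives $\langle P(u-a),Pu\rangle=0$, so $\|Pu\|\le\|Pa\|$. Hence $m_j,\mu_i\lesssim\sqrt n$. By Lemma 5.2, the following hold with high probability.

- The matrices $M,K,G_1,G_2,G$ have spectral norm $O(\sqrt n)$.
- The blocks $M_{(jj)},K_{(jj)},G_{(jj)}$ are within $O(\sqrt{\log n})$ of their means.
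- The blocks $M_{22},K_{22},(G_i)_{22}$, and $P_j(G_i)_{12}$ are within $O(\sqrt{h+\log n})$ of their means in spectral norm. The mean of the last block is zero.

We now bound $m_j$ from below. The matrix $K_a$ contributes independent Gaussian entries to each row of $\ell(a)$, so $\|P_j\ell(a)\|^2\gtrsim n$ with high probability. On the other hand,
$$\ell(a)=\ell(u)-G,\qquad C_{11}=-M_{11}\Lambda-K_{11}\Lambda^{-1}.$$
For $H\succeq0$ we have $\|P_jH\|^2\le\|H\|_2\operatorname{tr}H_{(jj)}$. Applying this to $M$, $K$, and $G$ gives $n\lesssim\sqrt n\,(m_j+\sqrt{\log n})$. Hence $m_j\gtrsim\sqrt n$.

To bound $\mu_2$ from below, obtain $a'$ from $a$ by changing the sign of the off-diagonal blocks of $K_a$. The law is unchanged. Let $\delta$ denote differences between the two problems, and let $x:=\|\delta(K_a)_{21}\|$. Then $x^2\gtrsim hn$ with high probability. Firm nonexpansiveness of $\Pi$ gives
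$$\|\delta u\|^2\le\langle\delta a,\delta u\rangle\le2x\|\delta K_{21}\|.$$
Moreover,
$$(Z_2)_{21}=(G_2)_{21}=(K-K_a)_{21}-(C-C_a)_{21}\Lambda^{-T},$$
so $x\lesssim\|\delta(Z_2)_{21}\|+\|\delta u\|$. Together these yield
$$x\lesssim\|\delta(Z_2)_{21}\|+\|\delta K_{21}\|.$$

For $H\succeq0$ we have $\|H_{21}\|^2\le\|H_{11}\|_2\operatorname{tr}H_{22}$. Apply this to $K$ and $Z_2$ in both problems, noting that $0\preceq(Z_2)_{11}\preceq G$ and $(Z_2)_{22}=(G_2)_{22}$. We obtain
$$hn\lesssim h\sqrt n\,\big(\mu_2+\sqrt{h+\log n}\big).$$
Since $h\le\varepsilon n$, it follows for small $\varepsilon$ that $\mu_2\gtrsim\sqrt n$. Changing signs in $M_a$ instead gives $\mu_1\gtrsim\sqrt n$.

*Step 3: Schur complements.* By Step 2, for small $\varepsilon$ there is an invariant event $\mathcal E_1$ of high probability on which $\|G_i\|_2\lesssim\sqrt n$ and $\lambda_{\min}((G_i)_{22})\gtrsim\sqrt n$. On $\mathcal E_1$ the matrices
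$$L_i:=(G_i)_{12}(G_i)_{22}^{-1}(G_i)_{21}$$
are $O(1)$-Lipschitz. So are
$$S_1:=\Lambda^{-1}\big((G_1)_{11}-L_1\big)\Lambda^{-T},\qquad S_2:=(G_2)_{11}-L_2,\qquad S:=S_1+S_2.$$

Put $\Xi_1:=S_1-W$ and $\Xi_2:=S_2+W$. By (5.1), $\Lambda\Xi_1\Lambda^T$ and $\Xi_2$ are the Schur complements of the trailing blocks in $Z_1$ and $Z_2$. Thus
$$0\preceq X\Lambda\Xi_1\Lambda^TX^T\preceq Z_1,\qquad 0\preceq X\Xi_2X^T\preceq Z_2.$$
Complementarity now gives
$$\Xi_1,\Xi_2\succeq0,\qquad A\Xi_1=B\Xi_2=0,\qquad\Xi_1+\Xi_2=S.\tag{5.2}$$

We have $0\preceq S\preceq G$ and $\|(L_i)_{(jj)}\|_2\lesssim(h+\log n)/\sqrt n$. Let $\mathcal P_{\mathcal D}$ be the orthogonal projector onto $\mathcal D$, which annihilates matrices with scalar diagonal blocks. Put $g:=\mathcal P_{\mathcal D}(S_1-S_2)$. For small $\varepsilon$, Step 2 and Lemma 5.2 give an invariant event $\mathcal E_2\subseteq\mathcal E_1$ of high probability on which, for all $j\ne l$,
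$$\|S\|_2\lesssim\sqrt n,\qquad\lambda_{\min}(S_{(jj)})\gtrsim\sqrt n,\qquad\|S_{(jl)}\|+\|g_{(jj)}\|\lesssim\sqrt{\log n}.\tag{5.3}$$

*Step 4: A certificate.* Define $\mathcal M:\mathcal D\to\mathcal D$ by $\mathcal M(E):=\mathcal P_{\mathcal D}(SES)$. In an orthonormal basis adapted to the blocks, $\mathcal M$ is a symmetric $k\times k$ matrix. By (5.3), its $2\times2$ diagonal blocks have eigenvalues $\gtrsim n$.

Let $\mathcal R$ be its off-diagonal part. The $(j,l)$ block of $\mathcal R$ is quadratic in $S_{(jl)}$, so $\mathcal R$ is $O(\sqrt{\log n})$-Lipschitz on $\mathcal E_2$. A rotation by $\pi/2$ in the $j$th plane changes the sign of every traceless symmetric $2\times2$ matrix in that plane, and hence the sign of this block. Therefore $\mathbb E[\mathcal R\mid\mathcal E_2]=0$. Lemma 5.2 gives $\|\mathcal R\|_2\lesssim\sqrt{n\log n}$ with high probability, so $\lambda_{\min}(\mathcal M)\gtrsim n$.

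Let $E\in\mathcal D$ solve $\mathcal M(E)=g$. Then $\|E\|\lesssim\|g\|/n\lesssim\sqrt{(\log n)/n}$. Reading the equation block by block gives
$$n\|E_{(jj)}\|\lesssim\|g_{(jj)}\|+\|\mathcal R\|_2\|E\|\lesssim\log n.$$
Hence $\|S\|_2\|E\|_2\le1/2$ for large $n$.

*Step 5: $D=0$.* Put $\Xi:=[\,\Xi_1^{1/2}\ \ \Xi_2^{1/2}\,]$, so that $\Xi\Xi^T=S$. By (5.2),
$$\Xi^TD\Xi=\operatorname{diag}\big(\Xi_1^{1/2}B\,\Xi_1^{1/2},\ -\Xi_2^{1/2}A\,\Xi_2^{1/2}\big).$$
The first block is positive semidefinite and the second is negative semidefinite. Since $D\in\mathcal D$ and $W\in\mathcal D^\perp$,
$$\|\Xi^TD\Xi\|_*=\langle\Xi_1-\Xi_2,D\rangle=\langle g,D\rangle=\langle SES,D\rangle=\langle\Xi^TE\,\Xi,\ \Xi^TD\Xi\rangle\le\tfrac12\|\Xi^TD\Xi\|_*.$$
Thus $\Xi^TD\Xi=0$. This gives $\mathcal M(D)=0$, and so $D=0$.

Now $A=B$, and (5.2) shows that $\operatorname{range}S\subseteq\mathcal N$. By (5.3),
$$t\ge\operatorname{rank}S\ge\operatorname{tr}S/\|S\|_2\gtrsim n.$$
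After decreasing $\varepsilon$ if necessary, we have $t\ge\varepsilon n$ and, for large $n$, $w\ge\binom{t+1}2-k>0$. Proposition 3.1 completes the proof. ∎

## 6. Conclusions

The nondegeneracy hypothesis of [2] can fail only at a singular pencil. Under Assumption 1.1, and for positive definite analytical mass and stiffness matrices, singular solutions occur on an open set of data exactly when $k\ge(n+\sqrt n)/2$. Degenerate solutions occur on an open set exactly when this inequality is strict. In that regime the updated model itself is defective, whichever algorithm computes it.

Two questions remain open. We have not located the transition for Gaussian data between $k/n=1/3$ and $k/n=1-\varepsilon$. We have also not determined the threshold for multiple or purely imaginary eigenvalues, although Proposition 3.1 remains valid for them when $\Lambda$ is nonsingular.

## Appendix A

The data constructed in section 4 may have an indefinite $C_a$. The next result shows that this is not the cause of the failure.

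**PROPOSITION A.1.** *Let Assumption 1.1 hold. Suppose that $\Lambda$ has no real eigenvalue and that $(n+\sqrt n)/2\le k\le2(n-1)/3$. For each $c_1>0$ and all sufficiently small $c_2>0$, the open sets in Theorem 1.2(ii) and (iii) can be chosen so that $M_a$, $C_a$, and $K_a$ are all positive definite.*

*Proof.* After an orthogonal change of coordinates, $X=[R^T\ \ 0]^T$ with $R$ nonsingular. Put $p:=n-k$, so that $p\ge k/2+1$.

Call a $p$-dimensional subspace $\mathcal U\subseteq\mathbb R^k$ *blocking* if the only $M',C',K'\in\mathcal S^k_+$ with
$$M'\Lambda^2+C'\Lambda+K'=0,\qquad K'\mathcal U=0$$
are zero. By compactness, this is an open condition on $\mathcal U$.

Every such $\mathcal U$ containing $e_1,e_3,\dots,e_{k-1}$ and $e_2+e_4+\dots+e_k$ is blocking. Indeed, $D':=K'-\Lambda^TM'\Lambda$ lies in $\mathcal D$ and is negative semidefinite on $\mathcal U$. Its quadratic form sums to zero over the listed vectors, so it vanishes on each. Hence $\Lambda^TM'\Lambda$ annihilates these vectors, and so does $D'$. Every block of $D'$ is then singular, so $D'=0$.

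It follows that $C'=-M'\Lambda-\Lambda^TM'$. If $M'x=0$, then $x^TC'x=0$, so $C'x=0$ and $M'\Lambda x=0$. Thus $\ker M'$ is $\Lambda$-invariant. It contains every $\Lambda e_{2j-1}$, so $M'=0$, and then $C'=K'=0$.

Choose a general $U$ for which $(R^TR)^{-1}\operatorname{range}U^T$ is blocking. Define $u$ by (4.2) with $H_1=\gamma I$, $H_2=I$, and $H=\eta I$. The blocks $M_{11},C_{11},K_{11}$ depend only on $U$, and $K_{11}=R^{-T}U^TUR^{-1}$.

By the blocking property, the subspace $\{M'R\Lambda^2+C'R\Lambda+K'R=0\}$ of $(\mathcal S^k)^3$ meets the pointed cone $\{M',C',K'\succeq0,\ K'K_{11}=0\}$ only at zero. By separation, its orthogonal complement contains a triple $(\Delta_1,\Delta_2,\Delta_3)$ with $\Delta_1,\Delta_2\succ0$ and with $\Delta_3$ positive definite on $\ker K_{11}$. Scale this triple so that $K_{11}+\Delta_3\succ0$. Padded with zeros, it lies in $\mathcal L^\perp$.

Add to it $\mathcal A^*Y$, where the first $k$ rows of $Y$ vanish and the other rows are chosen so that the third component has $(2,1)$ block $-K_{21}$. This changes no diagonal block. Call the sum $\Delta$; it does not depend on $\gamma$, $\eta$, or $c_2$. Put $a:=u+\Theta^{-1}\Delta$.

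Then $K_a=\operatorname{diag}(K_{11}+\Delta_3,I)\succ0$. As $\gamma\to\infty$, the Schur complement of $(M_a)_{22}=\gamma^2I$ in $M_a$ tends to $\Delta_1/c_1$, so $M_a\succ0$ for large $\gamma$. For small $c_2$ we have $(C_a)_{11}=C_{11}+\Delta_2/c_2\succ0$, and then $C_a\succ0$ for large $\eta$. Apply Proposition 4.2 to the set of positive definite triples, and remove the closure of the exceptional set of Theorem 3.2. ∎

## REFERENCES

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming, 77 (1997), pp. 111–128.

[2] Z.-J. Bai, D. Chu, and D. Sun, *A dual optimization approach to inverse quadratic eigenvalue problems with partial eigenstructure*, SIAM J. Sci. Comput., 29 (2007), pp. 2531–2561.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] J. Bolte, A. Daniilidis, and A. S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res., 36 (2011), pp. 55–70.

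[5] Y.-F. Cai, Y.-C. Kuo, W.-W. Lin, and S.-F. Xu, *Solutions to a quadratic inverse eigenvalue problem*, Linear Algebra Appl., 430 (2009), pp. 1590–1606.

[6] L. Casabella and A. Sammartano, *The variety of orthogonal frames*, preprint, arXiv:2512.25058.

[7] M. T. Chu, Y.-C. Kuo, and W.-W. Lin, *On inverse quadratic eigenvalue problems with partially prescribed eigenstructure*, SIAM J. Matrix Anal. Appl., 25 (2004), pp. 995–1020.

[8] Y. Cui, L. Liang, D. Sun, and K.-C. Toh, *On degenerate doubly nonnegative projection problems*, arXiv:2009.11272.

[9] B. N. Datta, S. Elhay, and Y. M. Ram, *Orthogonality and partial pole assignment for the symmetric definite quadratic pencil*, Linear Algebra Appl., 257 (1997), pp. 29–48.

[10] L. Erdős, H.-T. Yau, and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math., 229 (2012), pp. 1435–1515.

[11] F. Feng, C. Ding, and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814.

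[12] H. Im, W. L. Jung, D. Torregrosa-Belén, and H. Wolkowicz, *Projection, degeneracy, and singularity degree for spectrahedra*, arXiv:2407.06408.

[13] Y.-C. Kuo, W.-W. Lin, and S.-F. Xu, *Solutions of the partially described inverse quadratic eigenvalue problem*, SIAM J. Matrix Anal. Appl., 29 (2006), pp. 33–53.

[14] G. Pataki and L. Tunçel, *On the generic properties of convex optimization problems in conic form*, Math. Program., 89 (2001), pp. 449–457.

[15] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, *Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1395–1416.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, UK, 2018.
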